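# A short convergence proof for proximal alternating direction-based contraction methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Peng and Wang introduced the proximal alternating direction-based contraction (PADBC) methods for separable convex programs with linear constraints. Each iteration consists of a Gauss–Seidel sweep and a correction along one of two directions. They proved Fejér monotonicity and convergence to a primal-dual solution, provided that one exists, that the proximal parameters obey certain lower bounds, and that every linearized objective function has a Lipschitz gradient. We give a short, self-contained proof under the same hypotheses. In the analysis, the trial multiplier is replaced by the multiplier computed from the residual before the sweep. At the resulting point both search directions are values of the Karush–Kuhn–Tucker operator, and the numerator of the step size is a single inner product, which telescopes. One chain of three inequalities then treats both corrections, for the proximal scheme and its three linearized versions at once.

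**Keywords:** alternating direction method, separable convex programming, contraction method, monotone operator, Fejér monotonicity

## 1 Introduction

Consider a convex program in $m$ blocks of variables that are coupled only through a linear equation:

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here each $\theta_i:\Re^{n_i}\to\Re$ is convex and may be nonsmooth, $\mathcal X_i\subseteq\Re^{n_i}$ is closed and convex, and $A_i\in\Re^{l\times n_i}$. Write $n=\sum_i n_i$, $x=(x_1,\dots,x_m)$, $Ax=\sum_iA_ix_i$, $w=(x,\lambda)$ and $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\Re^l$. Let $\mathcal W^*$ be the set of pairs formed by a solution of (1.1) and a Lagrange multiplier. For a symmetric positive definite matrix $H$, put $\|u\|_H^2=u^THu$ and

$$\mathcal L_A(x_1,\dots,x_m,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\lambda^T(Ax-b)+\tfrac12\|Ax-b\|_H^2.\tag{1.2}$$

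Starting from $w^k$, the alternating direction (AD) scheme minimizes $\mathcal L_A$ in $x_1,\dots,x_m$ in turn, which gives $\tilde x^k$, and then sets $\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b)$. Whether the trial point $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ can serve as the next iterate depends on $m$.

- When $m=1$, this choice gives the augmented Lagrangian method [10].
- When $m=2$, it gives the classical alternating direction method [3].
- When $m\ge3$, the resulting iteration can diverge [2].

He, Tao, Xu and Yuan [7] handled general $m$ by adding a correction step. He, Peng and Wang [6] then introduced proximal terms and three ways of linearizing the subproblems. Each of their four schemes can be combined with either of two corrections. Their main theorem [6, Theorems 4.2 and 4.3, extended in Sections 5–7] states that, under a requirement on the proximal parameters, the iterates are Fejér monotone with respect to $\mathcal W^*$ and converge to a point of $\mathcal W^*$. Their proof, the only one we know for these methods, checks the four conditions of a framework of He and Xu [8] at $\tilde w^k$. At that point a cross term between the primal and dual increments appears. It has to be carried through the argument and absorbed by a block matrix computation.

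We leave the methods unchanged and analyze them at a different point:

$$\hat w^k=(\tilde x^k,\hat\lambda^k),\qquad \hat\lambda^k=\lambda^k-H(Ax^k-b).\tag{1.3}$$

It pairs the new primal vector with the multiplier given by the old residual. Both search directions of [6] turn out to be values of the Karush–Kuhn–Tucker (KKT) operator at $\hat w^k$. The cross term merely records the displacement from $\hat w^k$ to $\tilde w^k$, so it drops out of the argument.

Several ingredients come from earlier work. The closest is the paper of He, Xu and Yuan [9, Sections 4 and 5], who use the multiplier in (1.3) to regroup the alternating direction method and to design a dual-primal variant. Their convergence theorem concerns a prediction inequality and a correction given by constant matrices. As stated, it does not cover the computed step size, the projected correction or the linearization of $\theta_i$ in [6].

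Using a point in the graph of a monotone operator to separate an iterate from the solutions is the idea of Solodov and Svaiter [13], developed further in [1, 4]. A related approach is applied to another multi-block method in [12]. To use such general results for PADBC one must first find that point and estimate the separation, which is what Lemmas 3.1 and 3.2 below do. The principle that two directions can share one step size is due to He and his coauthors [5, 6, 8]. Writing a linearization as a proximal term is also a familiar device; see, e.g., [14]. Our contribution is the identification in Lemma 3.1 and the shorter proof that follows from it. No result of these papers is used in the proof.

Throughout, $H\in\Re^{l\times l}$ and $G\in\Re^{(n+l)\times(n+l)}$ are symmetric positive definite, $\nu>0$ is a constant, and $\mathcal W^*\ne\emptyset$. The existence of a multiplier is used tacitly in [6] and is necessary for the conclusion. As in [6], the subproblems are assumed to have minimizers, which is automatic for positive proximal parameters. A function $\theta_i$ that is linearized is assumed to have an $L_i$-Lipschitz gradient on $\Re^{n_i}$.

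Section 2 recalls the textbook facts that we need. Section 3 analyzes one sweep with a general proximal term, and Section 4 proves contraction and convergence. Section 5 identifies the four schemes of [6] as special cases. Section 6 compares the two proofs.

## 2 Preliminaries

### 2.1 Characterization of the first order optimality condition

For a point $z$ of a closed convex set $C$, let $N_C(z)=\{\eta\mid(z'-z)^T\eta\le0\ \ \forall z'\in C\}$ be the normal cone. Let $\Theta_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. Since $\theta_i$ is finite, $\partial\Theta_i=\partial\theta_i+N_{\mathcal X_i}$ on $\mathcal X_i$ [11, Theorem 23.8]. Like the subdifferential of any closed proper convex function, $\partial\Theta_i$ is monotone and has a closed graph [11, Section 24].

If $h$ is differentiable, convex or not, and $z$ minimizes $\theta_i+h$ over $\mathcal X_i$, then

$$-\nabla h(z)\in\partial\theta_i(z)+N_{\mathcal X_i}(z).\tag{2.1}$$

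Indeed, for $z'\in\mathcal X_i$ and $t\in(0,1]$, minimality and the convexity of $\theta_i$ give $0\le t(\theta_i(z')-\theta_i(z))+h(z+t(z'-z))-h(z)$. Dividing by $t$ and letting $t\to0$ shows that $-\nabla h(z)\in\partial\Theta_i(z)$.

The KKT operator of (1.1) is defined for $w\in\mathcal W$ by

$$T(w)=\prod_{i=1}^m\big(\partial\theta_i(x_i)+N_{\mathcal X_i}(x_i)-A_i^T\lambda\big)\times\{Ax-b\},$$

and $\mathcal W^*=\{w\in\mathcal W\mid0\in T(w)\}$. The graph of $T$ is closed. Moreover, $T$ is monotone, because each $\partial\Theta_i$ is monotone and the map $(x,\lambda)\mapsto(-A^T\lambda,Ax)$ is skew-symmetric. In particular,

$$(w-w^*)^Td\ge0\qquad\text{whenever } d\in T(w)\text{ and }w^*\in\mathcal W^*.\tag{2.2}$$

### 2.2 Projection mapping

Let $P_{\Omega,G}(v)$ be the point of a nonempty closed convex set $\Omega$ that is nearest to $v$ in the norm $\|\cdot\|_G$. Its optimality condition is

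$$\big(P_{\Omega,G}(v)-z\big)^TG\big(v-P_{\Omega,G}(v)\big)\ge0,\qquad\forall z\in\Omega.\tag{2.3}$$

## 3 Proximal alternating direction scheme

We allow the proximal term to be any differentiable function $D_i^k:\Re^{n_i}\to\Re$. The basic example is $D_i^k(x_i)=\frac{r_i}2\|x_i-x_i^k\|^2$.

**The proximal AD scheme.** Given $w^k\in\Re^{n+l}$, compute successively for $i=1,\dots,m$

$$\tilde x_i^k\in\arg\min\big\{\mathcal L_A(\tilde x_1^k,\dots,\tilde x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+D_i^k(x_i)\ \big|\ x_i\in\mathcal X_i\big\},\tag{3.1a}$$

and put

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b).\tag{3.1b}$$

We use the following abbreviations, in which $k$ is suppressed:

$$\delta_i=x_i^k-\tilde x_i^k,\qquad s_i=\sum_{j=1}^iA_j\delta_j\quad(s_0=0),\qquad p_i=-\nabla D_i^k(\tilde x_i^k).$$

In the basic example $p_i=r_i\delta_i$. The constraint residual after the $i$-th subproblem is $Ax^k-b-s_i$. Hence, by (2.1), there are $f_i\in\partial\theta_i(\tilde x_i^k)$ and $\eta_i\in N_{\mathcal X_i}(\tilde x_i^k)$ with

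$$f_i+\eta_i-A_i^T\lambda^k+A_i^TH(Ax^k-b-s_i)-p_i=0.\tag{3.2}$$

As in [6, (3.2)], the subgradient $f_i$ used below is any one for which this condition holds. In this notation, the search directions and the error measure of [6] are

$$d_1^k=\begin{pmatrix}\big(A_i^THs_i+p_i\big)_{i=1}^m\\[2pt] H^{-1}(\lambda^k-\tilde\lambda^k)\end{pmatrix},\qquad 
d_2^k=\begin{pmatrix}\big(f_i-A_i^T\tilde\lambda^k+A_i^THs_m\big)_{i=1}^m\\[2pt] A\tilde x^k-b\end{pmatrix},\tag{3.3}$$

$$\varphi_k=(w^k-\tilde w^k)^Td_1^k+(\lambda^k-\tilde\lambda^k)^Ts_m.\tag{3.4}$$

All three take a simple form at the point $\hat w^k\in\mathcal W$ defined in (1.3).

**Lemma 3.1.** *For the scheme (3.1),*

$$d_1^k,\ d_2^k\in T(\hat w^k),\qquad d_1^k-d_2^k\in N_{\mathcal W}(\hat w^k),\qquad\varphi_k=(w^k-\hat w^k)^Td_1^k.\tag{3.5}$$

**Proof.** The last block of both directions is $A\tilde x^k-b$. Since $s_m=Ax^k-A\tilde x^k$, we have $\hat\lambda^k=\tilde\lambda^k-Hs_m$, so the $i$-th block of $d_2^k$ is $f_i-A_i^T\hat\lambda^k$. By (3.2), the $i$-th block of $d_1^k$ is $f_i+\eta_i-A_i^T\hat\lambda^k$. Both $0$ and $\eta_i$ lie in $N_{\mathcal X_i}(\tilde x_i^k)$, and the inclusions follow. Finally, $\tilde w^k-\hat w^k=(0,Hs_m)$, so the second term of (3.4) equals $(\tilde w^k-\hat w^k)^Td_1^k$. □

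**Requirement on the proximal terms.** There is a constant $L$ such that, for all $i$ and $k$,

$$\delta_i^Tp_i+\tfrac12\|A_i\delta_i\|_H^2\ge\nu\|\delta_i\|^2,\tag{3.6a}$$

$$\|p_i\|\le L\|\delta_i\|.\tag{3.6b}$$

Section 5 shows that, for each scheme of [6], condition (3.6a) is exactly the requirement imposed there and (3.6b) holds automatically.

**Lemma 3.2.** *For the scheme (3.1),*

$$\varphi_k=\sum_{i=1}^m\Big(\delta_i^Tp_i+\tfrac12\|A_i\delta_i\|_H^2\Big)+\tfrac12\|Ax^k-b\|_H^2+\tfrac12\|A\tilde x^k-b\|_H^2.\tag{3.7}$$

*If (3.6) holds, there are constants $\tau,K>0$, independent of $k$, such that*

$$\varphi_k\ge\tau\|w^k-\tilde w^k\|^2\qquad\text{and}\qquad\|d_1^k\|\le K\|w^k-\tilde w^k\|.\tag{3.8}$$

**Proof.** Written out in blocks, the formula $\varphi_k=(w^k-\hat w^k)^Td_1^k$ reads

$$\varphi_k=\sum_{i=1}^m\delta_i^Tp_i+\sum_{i=1}^m(A_i\delta_i)^THs_i+(Ax^k-b)^TH(A\tilde x^k-b).$$

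The identity $2u^THv=\|u\|_H^2+\|v\|_H^2-\|u-v\|_H^2$ gives

$$\begin{aligned}2(A_i\delta_i)^THs_i&=\|A_i\delta_i\|_H^2+\|s_i\|_H^2-\|s_{i-1}\|_H^2,\\ 2(Ax^k-b)^TH(A\tilde x^k-b)&=\|Ax^k-b\|_H^2+\|A\tilde x^k-b\|_H^2-\|s_m\|_H^2.\end{aligned}$$

On summation all the terms $\|s_i\|_H^2$ cancel, which proves (3.7).

Since $\|A\tilde x^k-b\|_H=\|\lambda^k-\tilde\lambda^k\|_{H^{-1}}$, the first bound in (3.8) follows from (3.7) and (3.6a), with $\tau=\min\{\nu,1/(2\|H\|)\}$. The second follows from (3.6b), because $d_1^k$ is a fixed linear function of $(w^k-\tilde w^k,p_1,\dots,p_m)$. □

## 4 PADBC methods and their convergence

**The PADBC methods** [6]. Choose $w^0\in\mathcal W$ and $\gamma\in(0,2)$. For $k=0,1,\dots$:

*Step 1.* Compute $\tilde w^k$ by (3.1). Stop if $\tilde w^k=w^k$.

*Step 2.* Take one of the corrections

$$w^{k+1}=w^k-\alpha_kG^{-1}d_1^k,\tag{4.1a}$$

$$w^{k+1}=P_{\mathcal W,G}\big(w^k-\alpha_kG^{-1}d_2^k\big),\tag{4.1b}$$

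with the step size

$$\alpha_k=\gamma\alpha_k^*,\qquad\alpha_k^*=\frac{\varphi_k}{\|G^{-1}d_1^k\|_G^2}.\tag{4.2}$$

Suppose that (3.6) holds. If the method stops, then $\hat w^k=w^k$ and $d_1^k=0$, so $w^k\in\mathcal W^*$ by (3.5). Otherwise $\varphi_k>0$ by (3.8). Then $d_1^k\ne0$ by (3.5), and the step size is well defined.

**Theorem 4.1.** *Let $w^{k+1}$ be given by (4.1a) or (4.1b) with any $\alpha_k\ge0$. Then, for every $w^*\in\mathcal W^*$,*

$$\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2\ge2\alpha_k\varphi_k-\alpha_k^2\|G^{-1}d_1^k\|_G^2.\tag{4.3}$$

**Proof.** Both corrections have the form $w^{k+1}=P_{\Omega,G}(w^k-\alpha_kG^{-1}d)$, where $(\Omega,d)$ is $(\Re^{n+l},d_1^k)$ or $(\mathcal W,d_2^k)$. Put $e=w^k-w^{k+1}$. Then

$$\begin{aligned}(w^{k+1}-w^*)^TGe&\ge\alpha_k(w^{k+1}-w^*)^Td\\&\ge\alpha_k(w^{k+1}-\hat w^k)^Td\\&\ge\alpha_k(w^{k+1}-\hat w^k)^Td_1^k\;=\;\alpha_k\varphi_k-\alpha_ke^Td_1^k.\end{aligned}$$

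The first inequality is (2.3) with $z=w^*$. The second is (2.2) applied to $d\in T(\hat w^k)$. The third is an equality for (4.1a). For (4.1b) it holds because $w^{k+1}\in\mathcal W$ and $d_1^k-d_2^k\in N_{\mathcal W}(\hat w^k)$. The final equality is the last part of (3.5).

The left side of (4.3) equals $\|e\|_G^2+2(w^{k+1}-w^*)^TGe$. It is therefore at least

$$2\alpha_k\varphi_k+\|e\|_G^2-2\alpha_ke^Td_1^k=2\alpha_k\varphi_k-\alpha_k^2\|G^{-1}d_1^k\|_G^2+\|e-\alpha_kG^{-1}d_1^k\|_G^2.\qquad\square$$

**Theorem 4.2.** *Assume that $\mathcal W^*\neq\emptyset$ and that (3.6) holds. Then the PADBC method either stops at a point of $\mathcal W^*$ or generates infinite sequences with the following properties.*

1. *There is $c_0>0$ such that $\alpha_k^*\ge c_0$ for all $k$, and*
$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\alpha_k^*\varphi_k,\qquad\forall w^*\in\mathcal W^*.\tag{4.4}$$
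2. *The sequence $\{w^k\}$ is bounded and $\sum_k\|w^k-\tilde w^k\|^2<\infty$. In particular, $w^k-\tilde w^k\to0$.*
3. *The sequences $\{w^k\}$ and $\{\tilde w^k\}$ converge to the same point of $\mathcal W^*$.*

**Proof.** Termination was discussed above. By (3.8), $\alpha_k^*\ge c_0:=\tau/(K^2\|G^{-1}\|)$. Inserting (4.2) in (4.3) gives (4.4). Thus $\{w^k\}$ is bounded, and summing (4.4) with the help of (3.8) yields

$$\gamma(2-\gamma)c_0\tau\sum_{k=0}^\infty\|w^k-\tilde w^k\|^2\le\|w^0-w^*\|_G^2.$$

Consequently $d_1^k\to0$ by (3.8), and $\tilde w^k-\hat w^k=(0,HA(x^k-\tilde x^k))\to0$.

Let $w^\infty$ be a cluster point of $\{w^k\}$. It is then also a cluster point of $\{\hat w^k\}$. Since $d_1^k\in T(\hat w^k)$ and the graph of $T$ is closed, $0\in T(w^\infty)$, that is, $w^\infty\in\mathcal W^*$. By (4.4), the sequence $\|w^k-w^\infty\|_G$ is nonincreasing, and it has a subsequence tending to zero. Hence $w^k\to w^\infty$, and so $\tilde w^k\to w^\infty$. □

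## 5 Linearized versions of the proximal AD scheme

The basic scheme of [6] adds $E_i(x_i)=\frac{r_i}2\|x_i-x_i^k\|^2$ to the $i$-th subproblem. Version A also linearizes the quadratic penalty of (1.2) at $x_i^k$, version B linearizes $\theta_i$ instead, and version C linearizes both.

To linearize a function is to subtract its first order Taylor remainder. For the penalty and for $\theta_i$, these remainders are

$$Q_i(x_i)=\tfrac12\|A_i(x_i-x_i^k)\|_H^2,\qquad R_i(x_i)=\theta_i(x_i)-\theta_i(x_i^k)-\nabla\theta_i(x_i^k)^T(x_i-x_i^k).$$

Up to additive constants in the objectives, all four schemes are therefore instances of (3.1). Put $g_i=\nabla\theta_i(x_i^k)-\nabla\theta_i(\tilde x_i^k)$ in versions B and C. The gradients of $E_i$, $Q_i$ and $R_i$ at $\tilde x_i^k$ are $-r_i\delta_i$, $-A_i^THA_i\delta_i$ and $-g_i$. This gives the following table.

| Scheme | $D_i^k$ | $p_i$ | (3.6a) says that $(r_i-\nu)\lVert\delta_i\rVert^2$ is at least |
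|---|---|---|---|
| Basic | $E_i$ | $r_i\delta_i$ | $-\frac12\lVert A_i\delta_i\rVert_H^2$ |
| A | $E_i-Q_i$ | $r_i\delta_i-A_i^THA_i\delta_i$ | $\frac12\lVert A_i\delta_i\rVert_H^2$ |
| B | $E_i-R_i$ | $r_i\delta_i-g_i$ | $\delta_i^Tg_i-\frac12\lVert A_i\delta_i\rVert_H^2$ |
| C | $E_i-Q_i-R_i$ | $r_i\delta_i-A_i^THA_i\delta_i-g_i$ | $\delta_i^Tg_i+\frac12\lVert A_i\delta_i\rVert_H^2$ |

With these $p_i$, the vector $d_1^k$ is the direction defined in [6, (3.5), (5.5), (6.5), (7.5)], respectively. The formulas for $d_2^k$ and $\varphi_k$ are those of [6] in all four cases. The last column reproduces the requirements [6, (3.18), (5.12), (6.12), (7.12)]. The next statement thus contains the main theorem of [6] for all four schemes and both corrections.

**Theorem 5.1.** *Let $\mathcal W^*\ne\emptyset$. Suppose that the trial points are generated by one of the four schemes, with constants $r_i$ that satisfy the corresponding condition in the table at every iteration. In versions B and C, suppose also that each $\nabla\theta_i$ is $L_i$-Lipschitz. Then the conclusions of Theorems 4.1 and 4.2 hold for either correction in (4.1).*

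**Proof.** Condition (3.6a) is assumed. The third column of the table gives (3.6b) with $L=\max_i\big(|r_i|+\|A_i^THA_i\|+L_i\big)$, where $L_i$ is omitted if $\theta_i$ is not linearized. □

No sign condition on $r_i$ was used. Since only (3.6) matters, the $r_i$ may also vary with $k$ in a bounded set, and different blocks may use different versions, as long as each block satisfies the hypotheses of its version.

## 6 Conclusions

The convergence theorem for the PADBC methods rests on the three relations (3.5) and the telescoping sum (3.7). The table shows what replaces each part of the original argument.

| Task | Proof in [6] | Present proof |
|---|---|---|
| Relating the directions to $\mathcal W^*$ | Four-condition framework with a cross term (Lemmas 2.3, 2.4, 3.1, 3.2) | Both directions lie in $T(\hat w^k)$ |
| Lower bound on $\varphi_k$ | Symmetrization and splitting of block matrices (Lemmas 3.3, 3.4) | One telescoping sum |
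| Contraction | A separate argument for each correction | One chain of three inequalities |
| Linearized versions | Twelve further lemmas | Three choices of $D_i^k$ |

Two of these steps have direct counterparts in [6]. For the basic scheme, (3.7) is equivalent to the equality in [6, (3.17)], where the semidefinite form that is discarded equals $\frac12\|Ax^k-b\|_H^2$. The completion of the square that ends the proof of Theorem 4.1 is the one used there for the projected correction.

Lemma 3.1 also explains the methods themselves. Correction (4.1a) with step size (4.2) is the $G$-projection of $w^k$, relaxed by the factor $\gamma$, onto the half-space $\{w\mid(w-\hat w^k)^Td_1^k\le0\}$, which contains $\mathcal W^*$. The two directions differ only by a normal vector to $\mathcal W$. In particular, the two corrections coincide when every $\mathcal X_i$ is the whole space.
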